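# How Many Transmission Attempts Does Federated Learning Need? A Semicircle Law for Unknown Unreliable Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Packet losses bias federated learning toward well-connected devices. Existing corrections either know the success probabilities or observe the same devices over many rounds. We determine what is possible with neither. Each of $n$ scheduled devices makes $\ell$ transmission attempts and then leaves. Its success probability is unknown, is at least $u$, and may depend arbitrarily on its data. We show that weighting each update by a suitable function of its number of successful attempts is minimax optimal for strongly convex problems, within an absolute constant. We then find the exact error exponent. When $\ell\gg\log n$, the optimal error is $n^{-(1+o(1))\Psi(x)}$, where $x=\pi\sqrt{\ell u/\log n}$ and $\Psi(x)$ is the mass of $[-x,x]$ under the semicircle law. This holds outside the interval $0.84<x<1$. In a model with irregular bursts, the corresponding law holds for every $x$. On weak links, the ideal error exponent is reached with $\pi^2/2$ times fewer attempts than selection combining needs. A fixed accuracy can be reached even when almost all weak devices are never heard. The same analysis gives the sharp constant in the sample complexity of support-size estimation.

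## I. Introduction

### A. Motivation

Salehi and Hossain [1] studied federated learning (FL) in a cellular network where each scheduled device sends its update $\ell$ times. The base station (BS) uses selection combining: it keeps the update if any attempt succeeds. They proved that plain averaging then minimizes the wrong loss, and they removed the bias by dividing each update by its success probability.

That probability is rarely known. In [1] it comes from an approximate interference model, and errors in the model return as bias. It could be estimated from a device's history, but in a large population a device may take part only once.

This leaves a basic question: *how accurately can a model be learned when each device makes only $\ell$ attempts and the success probabilities are unknown?*

It may seem that the bias must be of order $(1-u)^\ell$, the probability that a weak device is never heard. However, selection combining discards the number of attempts that succeeded. Devices heard once carry information about devices never heard. We determine how much can be extracted from this information.

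### B. Related Works

For unknown participation probabilities, FedAU [2] estimates aggregation weights from each client's history. MIFA [3] stores past updates, and [4] relies on implicit gossip among persistent clients. All three need clients to return. Wang and Ji [2] explicitly identify single participation as an obstacle to convergence.

Our tools come from the estimation of unseen populations. Weighting respondents by an availability count goes back to Politz and Simmons [5], and oscillating weights go back to Good and Toulmin [6]. The duality between linear estimators and two-point lower bounds is due to [7]–[9]. Complex analysis was applied to such problems in [9], [10].

The closest mathematical work is that of Wu and Yang [11]. Using Chebyshev polynomials, they determined the error exponent of support-size estimation up to a constant factor. To our knowledge, the underlying extremal problem has not previously been solved at the level of the exact exponent. Lemmas 1 and 2 below solve it.

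### C. Contributions and Organization

- We give an FL algorithm that keeps no per-device state and estimates no success probability. No algorithm can improve its worst-case error by more than an absolute constant (Theorem 1).
- We prove the semicircle law for the optimal error, with non-asymptotic upper and lower bounds (Theorem 2).
- We treat few attempts and good links (Theorem 3), and find the order of the number of attempts needed for a given accuracy (Corollary 1).
- We close the constant-factor gap in [11] (Theorem 4).

Section II gives the model and the algorithm. Section III states the main results, and Sections IV and V discuss their consequences. Proofs are in the appendices. Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

**Table I: Summary of Major Notations**

| Notation | Description |
|---|---|
| $M$, $K$, $n=MK$ | Resource blocks, rounds, scheduled devices |
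| $\ell$, $S$ | Attempts per device, successful attempts |
| $U$, $u$ | Success probability of one attempt, its lower bound |
| $\epsilon$ | Probability of an irregular burst |
| $\delta$, $D$ | $\max\{\epsilon,n^{-1/2}\}$ and $\log(1/\delta)$ |
| $a_j$ | Weight of an update received $j$ times |

## II. System Model, Assumptions, and Proposed FL Algorithm

### A. Network Model

In each of $K$ rounds, each of $M$ resource blocks is given to a device drawn independently from the population. The device sends a burst of $\ell$ attempts, and the BS sees which attempts succeed. The BS has no other channel information and does not recognize devices across draws.

In the network of [1], the interferers stay fixed during a burst while the fading changes independently. Given the interferers, the attempts are therefore independent with a common success probability $U$. Hence $S$ is a mixture of binomial variables.

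We assume only this structure, and we allow it to fail occasionally. For $u\in(0,1)$ and $\epsilon\in[0,1)$, let $\mathcal N$ be the set of laws

$$
\nu=(1-\epsilon)\int \mathrm{Bin}(\ell,U)\,q(dU)+\epsilon\nu',
$$

where $q$ is any law on $[u,1]$ and $\nu'$ is any law on $\{0,\dots,\ell\}$. The second term covers irregular bursts, such as outages or a change of interferers during the burst. The set $\mathcal N$ is convex and compact. We write $\nu(a)=\sum_j\nu_ja_j$.

### B. Federated Learning

The BS minimizes the population loss $F(w)=\mathbb E_kF_k(w)$ over a compact convex set $\mathcal W$. Let $w^*$ be the minimizer and $F^*=F(w^*)$.

**Assumption 1.** Each $F_k$ is $\mu$-strongly convex and $L$-smooth.

**Assumption 2.** Stochastic gradients are unbiased and have second moment at most $G^2$ on $\mathcal W$.

**Assumption 3.** Given the past, the $M$ blocks of a round are independent. Given also a device and its data sample, the law of its count $S$ belongs to $\mathcal N$.

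This law may depend on the device, its data, and the round. Throughout, $n\ge2$.

### C. Proposed Algorithm

For real weights $a=(a_0,\dots,a_\ell)$ with $a_0=0$, define

$$
\beta(a)=\max_{\nu\in\mathcal N}|\nu(1-a)|,\qquad v(a)=\max_{\nu\in\mathcal N}\nu(a^2),
$$

$$
\rho=\min_{a:\,a_0=0}\Big\{\beta(a)+\sqrt{v(a)/n}\Big\}.\tag{1}
$$

This is a convex program in $\ell$ variables. It depends only on $(n,\ell,u,\epsilon)$, and its optimal weights may be negative.

**Algorithm 1.** Let $a$ solve (1), let $K$ be even, and put $\gamma=8L/\mu$. Start from any $w_0\in\mathcal W$. For $t=0,\dots,K-1$:

1. *Sampling and broadcast.* The BS draws $M$ devices and sends them $w_t$.
2. *Local computation.* Device $m$ computes a stochastic gradient $g_m$ at $w_t$ and sends it $\ell$ times.
3. *Aggregation.* The BS counts the successes $S_m$ and sets

$$
w_{t+1}=\Pi_{\mathcal W}\Big(w_t-\frac{\eta_t}{M}\sum_{m=1}^M a_{S_m}g_m\Big),\qquad \eta_t=\frac{4}{\mu(\gamma+(t-K/2)_+)}.
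$$

The output $\hat w$ is the average of $w_{K/2+i+1}$, $0\le i<K/2$, with weights proportional to $\gamma+i-1$.

Since $a_0=0$, only received gradients are used. The radio resources are the same as in [1].

## III. Convergence Analysis and Fundamental Limits

### A. Minimax Error

**Theorem 1.** *If $K\ge\gamma\log(en)$, Algorithm 1 satisfies*

$$
\mathbb E[F(\hat w)-F^*]\le 33\,\frac{G^2}{\mu}\rho^2 .
$$

*Conversely, for every algorithm there is a problem satisfying Assumptions 1–3 on which*

$$
\mathbb E[F(\hat w)-F^*]\ge\frac1{500}\,\frac{G^2}{\mu}\rho^2 .
$$

*The converse holds even if one successful attempt delivers the device's entire dataset.*

*Proof:* See Appendix A.

In particular, local steps and larger packets cannot improve the order of the worst-case error. It remains to evaluate $\rho$.

### B. The Semicircle Law

For $0\le x\le1$, let

$$
\Psi(x)=\frac2\pi\int_{-x}^{x}\sqrt{1-t^2}\,dt=\frac2\pi\Big(\arcsin x+x\sqrt{1-x^2}\Big),
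$$

and put $\Psi(x)=1$ for $x\ge1$. With $\delta=\max\{\epsilon,n^{-1/2}\}$ and $D=\log(1/\delta)$, define

$$
\Lambda(\lambda)=D\,\Psi\Big(\pi\sqrt{\tfrac{\lambda}{2D}}\Big),\qquad
\lambda_-=u\big(\ell-\sqrt{2\ell D}\big)_+,\qquad
\lambda_+=\ell\log\frac1{1-u}.
$$

**Theorem 2.** *For all parameters,*

$$
\frac\delta2\le\rho\le C\big(1+\Lambda(\lambda_-)\big)^Ce^{-\Lambda(\lambda_-)}.\tag{2}
$$

*Suppose also that*

$$
\epsilon\ge n^{-1/2}\qquad\text{or}\qquad \frac{\lambda_+}{2D}\notin\Big(\frac1{\pi^2+4},\frac1{\pi^2}\Big).\tag{3}
$$

*Then*

$$
\rho\ge\tfrac12e^{-\Lambda(\lambda_+)}.\tag{4}
$$

*Consequently, if (3) holds, $\ell/D\to\infty$, and $\Lambda(\ell u)\to\infty$, then*

$$
\log\frac1\rho=(1+o(1))\,D\,\Psi\Big(\pi\sqrt{\tfrac{\ell u}{2D}}\Big).\tag{5}
$$

*Proof:* See Appendix D.

We do not claim (5) in the window excluded by (3). There, for $D\to\infty$ and $\ell/D\to\infty$, (2) places $\log(1/\rho)/D$ asymptotically between $0.927$ and $1$. Algorithm 1 remains optimal in that window by Theorem 1.

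Theorem 2 rests on two matching lemmas, valid for any $D>0$. For a bounded sequence $b$, its *Poisson transform* is $\sum_{j\ge0}b_je^{-\lambda}\lambda^j/j!$.

**Lemma 1.** *Let $0<\lambda_0<2D/\pi^2$, $\lambda_1=D/2-\pi^2\lambda_0/4$, and $p\in\{0,1\}$. Let $g$ be entire of exponential type, with*

- *$|g(\lambda)|\le(\lambda/\lambda_0)^p$ for real $\lambda\ge\lambda_0$;*
- *$|g(\lambda)|\le|\lambda/\lambda_0|^p\,e^{D+|\lambda|-\operatorname{Re}\lambda}$ for complex $\lambda$ with $|\lambda|\ge\lambda_1$.*

*Then $|g(0)|\le4^pe^{\Lambda(\lambda_0)}$.*

*Proof:* See Appendix B.

**Lemma 2.** *For every $\lambda_0\ge0$ there is a bounded real sequence $b$ with $b_0=1$ whose Poisson transform $g$ satisfies*

$$
\sup_{\lambda\ge\lambda_0}|g(\lambda)|+e^{-D}\|b\|_\infty\le C\big(1+\Lambda(\lambda_0)\big)^Ce^{-\Lambda(\lambda_0)}.
$$

*Proof:* See Appendix C, where $b$ is constructed explicitly.

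### C. Few Attempts or Good Links

**Theorem 3.** *Let $\chi=\operatorname{sech}(2\ell\operatorname{artanh}\sqrt u)$. Then $\rho\ge\chi$ for all parameters. Moreover:*

1. *If $\ell\log\frac4{1-u}\le D$, then $\rho\le3\chi$.*
2. *If $u\ge1/4$, then $\rho\le\chi+5(\ell+1)\delta$.*

*Proof:* See Appendix E.

Thus a fixed $\ell$ leaves an error floor, however many devices take part. For small $u$, this floor decays with $\ell\sqrt u$ instead of $\ell u$.

## IV. Further Analysis and Comparison

### A. Required Number of Attempts

**Corollary 1.** *Let $u\le1/2$ and $s_0\le s\le D/2$, where $s_0$ is a sufficiently large absolute constant. Up to absolute constant factors, the least $\ell$ for which $\rho\le e^{-s}$ is*

$$
\frac{s}{\sqrt u}+\frac{s^2}{uD}.
$$

*Proof:* See Appendix E.

Fix $s$, and let $u\to0$ and $D\to\infty$. The required $\ell$ then satisfies $\ell u\to0$. The target accuracy is reached although a device with $U=u$ is heard with probability tending to zero.

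### B. Comparison with Selection Combining

Without knowledge of the success probabilities, selection combining gives every received update the same weight. For $\epsilon=0$, comparing $U=u$ with $U=1$ shows that the best common weight has

$$
\beta=\frac{(1-u)^\ell}{2-(1-u)^\ell}.\tag{6}
$$

As $u\to0$ and $D\to\infty$, a common weight therefore needs $(1-o(1))D/u$ attempts to reach accuracy $\delta^{1-o(1)}$. By (2), Algorithm 1 reaches this accuracy with

$$
\ell=\Big(\frac2{\pi^2}+o(1)\Big)\frac Du .
$$

When $\epsilon\ge n^{-1/2}$, (4) shows that no algorithm can lower the constant $2/\pi^2$. For smaller $\epsilon$, no algorithm can go below $2/(\pi^2+4)$.

### C. Comparison with Support-Size Estimation

Consider distributions whose nonzero masses are at least $1/k$. Let $m^*(k,\zeta)$ be the least number of independent samples needed to estimate their support size within $\zeta k$ with probability $0.9$. Wu and Yang [11] showed that its order is $k\log^2(1/\zeta)/\log k$, with different constants in the upper and lower bounds.

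**Theorem 4.** *If $k\to\infty$, $\zeta\to0$, and $\zeta\ge k^{-0.46}$, then*

$$
m^*(k,\zeta)=(1+o(1))\,\frac{k\log k}{\pi^2}\left[\Psi^{-1}\Big(\frac{2\log(1/\zeta)}{\log k}\Big)\right]^2 .
$$

*In particular, if also $\zeta=k^{-o(1)}$, then*

$$
m^*(k,\zeta)=\Big(\frac14+o(1)\Big)\frac{k}{\log k}\log^2\frac1\zeta .
$$

*Proof:* See Appendix F.

## V. Numerical Examples

The values below are evaluations of the formulas above, not simulations.

In the regime of (5), write the accuracy as $\delta^{\,r}$. The exponent $r$ is:

| $\ell u/D$ | 0.013 | 0.051 | 0.114 | 0.203 |
|---|---|---|---|---|
| Selection combining | 0.013 | 0.051 | 0.114 | 0.203 |
| Optimal | 0.32 | 0.61 | 0.86 | 1 |

Short bursts also benefit. For $u=1/4$ and $\epsilon=0$, the worst-case bias $\beta$ is:

| $\ell$ | 2 | 4 | 8 |
|---|---|---|---|
| Selection combining, (6) | 0.39 | 0.19 | 0.053 |
| Weights of Theorem 3 | 0.22 | 0.025 | 0.0003 |

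For $\ell=2$, these weights are $a_1=80/41$ and $a_2=32/41$.

## VI. Conclusion

Counting successful attempts is enough for minimax-optimal FL with one-time devices and unknown links. On weak links, the optimal error exponent follows a semicircle law. Two cases still lack a closed form: the window in (3), and $\ell$ comparable to $D$ with $u<1/4$. In both, the convex program (1) determines the minimax error within an absolute constant.

## Appendix A: Proof of Theorem 1

For every $a$ we have $1\le\beta(a)+\sqrt{v(a)}$. Hence $\rho\ge n^{-1/2}$.

**Upper bound.** We follow the standard two-phase analysis of stochastic gradient descent (compare [12]), with a bias term. Let $\hat g_t$ be the aggregated gradient and $e_t=\hat g_t-\nabla F(w_t)$. Put $B=G\beta(a)$ and $\sigma^2=G^2v(a)/M$. Conditionally on the past, Assumptions 2 and 3 give

$$
\|\mathbb E_te_t\|\le B,\qquad \mathbb E_t\|e_t\|^2\le B^2+\sigma^2 .
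$$

Write $d_t=w_t-w^*$ and $h_t=w_{t+1}-w_t$. Smoothness and strong convexity give

$$
F(w_{t+1})-F^*\le\langle\hat g_t-e_t,d_{t+1}\rangle-\frac\mu2\|d_t\|^2+\frac L2\|h_t\|^2 .
$$

The projection inequality and Young's inequality give

$$
\langle\hat g_t,d_{t+1}\rangle\le\frac{\|d_t\|^2-\|d_{t+1}\|^2-\|h_t\|^2}{2\eta_t},
$$

$$
-\langle e_t,h_t\rangle\le\eta_t\|e_t\|^2+\frac{\|h_t\|^2}{4\eta_t},\qquad
-\mathbb E_t\langle e_t,d_t\rangle\le\frac\mu4\|d_t\|^2+\frac{B^2}\mu .
$$

Let $r_t=\mathbb E\|d_t\|^2$. Since $\eta_t\le1/(2L)$,

$$
\mathbb E[F(w_{t+1})-F^*]\le\Big(\frac1{2\eta_t}-\frac\mu4\Big)r_t-\frac{r_{t+1}}{2\eta_t}+\eta_t\sigma^2+\frac{2B^2}\mu .\tag{A.1}
$$

Strong convexity gives $r_0\le G^2/\mu^2$. In the first $K/2$ rounds, (A.1) is a recursion for $r_t$ with contraction factor $1-2/\gamma$. As $e^{-K/\gamma}\le1/n$,

$$
r_{K/2}\le\frac1{\mu^2}\Big(\frac{G^2}n+\frac{16\sigma^2}\gamma+8B^2\Big).
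$$

For $t=K/2+i$, multiply (A.1) by $\gamma+i-1$ and sum. The terms in $r_t$ telescope to at most $\mu\gamma^2r_{K/2}/8$, and the multipliers sum to at least $K^2/8$. By convexity and $K\ge\gamma$,

$$
\mathbb E[F(\hat w)-F^*]\le\frac{\mu\gamma^2r_{K/2}}{K^2}+\frac{16\sigma^2}{\mu K}+\frac{2B^2}\mu
\le\frac{G^2}\mu\Big(\frac{1+32v(a)}n+10\beta(a)^2\Big)\le33\frac{G^2}\mu\rho^2 .
$$

**Lower bound.** We use the duality method of [7]–[9]. Let $\mathcal D$ be the convex hull of $\mathcal N\cup(-\mathcal N)$. The function $\Delta(1-a)+\sqrt{\nu(a^2)/n}$ is continuous, convex in $a$, and concave in $(\Delta,\nu)$ on the compact set $\mathcal D\times\mathcal N$. By Sion's minimax theorem, some pair $(\Delta,\nu)$ makes it at least $\rho$ for every $a$ with $a_0=0$.

Taking $a=0$ gives $\Delta(1)\ge\rho$. Scaling $a$ to infinity gives $\Delta(a)\le\sqrt{\nu(a^2)/n}$. Thus, for $j\ge1$, $\Delta_j=0$ whenever $\nu_j=0$. Choosing $a_j=\Delta_j/\nu_j$ yields

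$$
\Delta(1)\ge\rho,\qquad\sum_{j\ge1}\frac{\Delta_j^2}{\nu_j}\le\frac1n .\tag{A.2}
$$

Write $\Delta=\Gamma^+-\Gamma^-$, where $\Gamma^\pm$ are nonnegative multiples of elements of $\mathcal N$ whose masses sum to one.

Give each device a label $Z\in\{+1,-1\}$ and the loss $\frac\mu2w^2-\frac G2Zw$ on $\mathcal W=[-\frac G{2\mu},\frac G{2\mu}]$. Define two populations by

$$
P^\pm(Z=z,S=j)=\tfrac14\nu_j+\tfrac12\Gamma_j^{\pm z}.
$$

Given $S$, let the successful attempts form a uniformly random subset. Assumptions 1 and 2 hold, and Assumption 3 holds because $\mathcal N$ is convex.

The two minimizers are $\pm G\Delta(1)/(4\mu)$. Hence, at every $w$, the two excess losses sum to at least $G^2\rho^2/(16\mu)$.

A device reveals at most its success pattern and, if $S\ge1$, its label. The event $S=0$ has the same probability in both populations. By (A.2), the $\chi^2$-divergence of one observation is at most $2/n$. The Kullback–Leibler divergence of all $n$ observations is thus at most $2$.

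By the Bretagnolle–Huber inequality, the two observation laws have overlap $\int\min(dP,dP')\ge e^{-2}/2$. One of the two expected excess losses is therefore at least $G^2\rho^2/(64e^2\mu)\ge G^2\rho^2/(500\mu)$. ∎

## Appendix B: Proof of Lemma 1

Let $x=\pi\sqrt{\lambda_0/(2D)}\in(0,1)$ and $y=\sqrt{1-x^2}$. On the upper half-plane, define

$$
Q(z)=\log\frac{z-x}{z+x},\quad 0<\operatorname{Im}Q<\pi,\qquad
\lambda(z)=\frac D{2\pi^2}(z^2+y^2)Q(z)^2 .
$$

Then $\lambda(iy)=0$. The boundary values for real $t$ are as follows.

- If $|t|>x$, then $Q(t)$ is real and $|Q(t)|=2\operatorname{artanh}(x/|t|)\ge2x/|t|$. Hence $\lambda(t)\ge2Dx^2/\pi^2=\lambda_0$.
- If $|t|<x$, then $\operatorname{Im}Q(t)=\pi$. Hence $|\lambda(t)|\ge Dy^2/2=\lambda_1$ and $|\lambda(t)|-\operatorname{Re}\lambda(t)=D(t^2+y^2)$.

Let $\omega(dt)=\frac{y\,dt}{\pi(t^2+y^2)}$ be harmonic measure at $iy$. For $h>0$, the function $g(\lambda(z+ih))$ is bounded and analytic in the upper half-plane. Therefore

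$$
\log|g(\lambda(iy+ih))|\le\int\log|g(\lambda(t+ih))|\,\omega(dt).
$$

The map $\lambda(z)$ is bounded at infinity and grows like a squared logarithm at $\pm x$. Since $g$ has exponential type, the integrands have a common integrable upper bound. Letting $h\downarrow0$ and applying Fatou's lemma gives

$$
\log|g(0)|\le\int_{-x}^xD(1+t^2+y^2)\,\omega(dt)+p\int\log\Big|\frac{\lambda(t)}{\lambda_0}\Big|\,\omega(dt).
$$

The first integral equals $\frac{2D}\pi(\arctan\frac xy+xy)=D\Psi(x)=\Lambda(\lambda_0)$.

For the second, note that $|\lambda(t)/\lambda_0|=|(t+iy)Q(t)/(2x)|^2$. The functions $z+iy$ and $Q(z)$ have positive imaginary part, so they are outer: their log-moduli equal the Poisson integrals of their boundary values. Since $Q(iy)=2i\arctan(x/y)$, the second integral equals

$$
2\log\Big(\frac{2y}x\arctan\frac xy\Big)\le\log4 .\qquad∎
$$

## Appendix C: Proof of Lemma 2

Write $\Lambda=\Lambda(\lambda_0)$. If $\Lambda\le12$, take $b\equiv1$. Otherwise set

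$$
x=\min\Big\{1,\pi\sqrt{\tfrac{\lambda_0}{2D}}\Big\}-\frac{3\pi}{2D},\qquad y=\sqrt{1-x^2},\qquad\tau=\frac{4Dx}\pi .
$$

On $[0,1]$ we have $t\le\Psi(t)\le4t/\pi$ and $\Psi'\le4/\pi$. It follows that

$$
6\le\tau\le2\Lambda,\qquad \tau+6\le\sqrt{8D\lambda_0},\qquad D\Psi(x)\ge\Lambda-6,\qquad y\ge3/\tau .\tag{C.1}
$$

The last bound is immediate if $x<1/2$. Otherwise it follows from $y\ge1-x\ge6x/\tau$. As $\tau\ge6$, absolute constants can be absorbed into powers of $\tau$.

**Step 1: A potential.** With $Q$ defined as in Appendix B for this $x$, let

$$
\Theta(z)=\frac D\pi\big[(x^2-z^2)Q(z)+2xz\big],\qquad V=\operatorname{Im}\Theta .
$$

The function $\Theta$ is continuous on the closed upper half-plane. It satisfies $\Theta'(z)=-\frac{2D}\pi zQ(z)$ and $\Theta(z)=\tau z+O(1/|z|)$ at infinity.

For real $t$ and $s>0$, direct evaluation gives

$$
V(t)=D(x^2-t^2)_+,\qquad V(iy)=D\Psi(x),
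$$

$$
0\le\frac d{ds}V(is)=\frac{4D}\pi s\arctan\frac xs\le\min\{\tau,2Ds\}.\tag{C.2}
$$

In particular, $V(is)\le D(x^2+s^2)$.

Rescaling $z$ by $x$ shows that $|\Theta'(t+is)|\le C\tau(1+\log_+(x/s))$. Integrating in $s$ gives

$$
V(t+i/\tau)\le V(t)+C\log\tau .\tag{C.3}
$$

For $t\ge0$, put $m(t)=\operatorname{Re}\Theta(t)/\pi$. Then $m(0)=0$ and

$$
m'(t)=\frac{2D}{\pi^2}\,t\log\Big|\frac{t+x}{t-x}\Big|>0\qquad(t>0,\ t\ne x).
$$

The ratio $m(t)/(\tau t)$ is a fixed continuous function of $t/x$, with limits $0$ at zero and $1/\pi$ at infinity. Hence $m$ is unbounded and $m(t)\le C\tau t$.

The function $\Theta'-\tau$ is $O(|z|^{-2})$ at infinity and has only logarithmic boundary singularities. It therefore lies in the Hardy space $H^2$. Its real part on the real axis is even, so the Schwarz formula gives

$$
\Theta'(z)=\frac1i\int_0^\infty\frac{2z}{t^2-z^2}\,dm(t).
$$

Integrating from $0$ and taking imaginary parts yields

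$$
V(z)=Dx^2+\int_0^\infty\psi_z(t)\,dm(t),\qquad\psi_z(t)=\log|1-z^2/t^2| .\tag{C.4}
$$

**Step 2: An entire function.** We round the measure $dm$ to a set of zeros, a standard device (see [13]). Define $t_j$ by $m(t_j)=2j$, and let

$$
f(z)=e^{Dx^2}\prod_{j\ge1}(1-z^2/t_j^2)^2 .
$$

The product converges because $t_j\ge2j/(C\tau)$. The function $f$ is even, entire, and nonnegative on both axes.

Let $E(t)=m(t)-2\lfloor m(t)/2\rfloor$, so that $0\le E(t)\le\min\{2,C\tau t\}$. For $\operatorname{Im}z>0$, (C.4) and integration by parts give

$$
\log|f(z)|-V(z)=\int_0^\infty E(t)\psi_z'(t)\,dt .\tag{C.5}
$$

The quantity $|1-z^2/t^2|^2$ is a convex quadratic in $t^{-2}$. Hence $\psi_z$ first decreases and then possibly increases, with limit $0$. Its infimum is $0$ if $\operatorname{Re}z^2\le0$, and $\log|\sin(2\arg z)|$ otherwise. In either case its total increase is at most $\log(|z|/\operatorname{Im}z)$. Thus

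$$
|f(z)|\le e^{V(z)}\big(|z|/\operatorname{Im}z\big)^2 .\tag{C.6}
$$

For $0<s\le1$, we have $|\psi_{is}'(t)|\le\min\{2/t,2/t^3\}$. Splitting (C.5) at $1/\tau$ and $1$, and also using (C.6), gives

$$
\tau^{-C}e^{V(is)}\le f(is)\le e^{V(is)} .\tag{C.7}
$$

All zeros of $f$ are real, so $|f(t+is)|$ increases with $|s|$. By (C.3) and (C.6),

$$
0\le f(t)\le\tau^C(1+t^2)\,e^{D(x^2-t^2)_+}\qquad(t\in\mathbb R).\tag{C.8}
$$

Finally, $V(z)-\tau\operatorname{Im}z$ is bounded. The same monotonicity and (C.6) show that $f(z)=O\big((1+|z|)^2e^{\tau|\operatorname{Im}z|}\big)$ on $\mathbb C$.

**Step 3: A radial window.** Put

$$
\tilde f(z)=f(z)\Big(\frac{\sin z}z\Big)^6,\qquad\phi(r)=\tilde f\big(\sqrt{r^2-y^2}\big).
$$

Since $\tilde f$ is even, $\phi$ is an entire function of $r^2$. For real $r$ it is nonnegative and $O(r^{-4})$.

Use (C.7) for $r\le y$ and (C.8) for $r\ge y$. Since $x^2+y^2=1$,

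$$
\phi(r)\le\tau^Ce^{D(1-r^2)}\quad(0\le r\le1),\qquad
\int_1^\infty\phi(r)\,r\,dr=\int_x^\infty\tilde f(t)\,t\,dt\le\tau^C .\tag{C.9}
$$

By (C.1), (C.2), and (C.7),

$$
W:=\int_0^1\phi(r)\,r\,dr\ge\int_{y-1/\tau}^yf(is)\,s\,ds\ge\tau^{-C}e^{\Lambda}.\tag{C.10}
$$

Consider the entire function $\xi\mapsto\tilde f(\sqrt{\xi_1^2+\xi_2^2-y^2})$ on $\mathbb C^2$. The expression $2(\operatorname{Im}\sqrt w)^2=|w|-\operatorname{Re}w$ is subadditive in $w$. Hence

$$
\Big|\operatorname{Im}\sqrt{\xi_1^2+\xi_2^2-y^2}\Big|\le\|\operatorname{Im}\xi\|+y .
$$

The function is therefore bounded by a polynomial times $e^{(\tau+6)\|\operatorname{Im}\xi\|}$. By the Paley–Wiener–Schwartz theorem, its Fourier transform on $\mathbb R^2$ is supported in the disc of radius $\tau+6$. This transform is continuous, so in polar coordinates

$$
\int_0^\infty\phi(r)J_0(rR)\,r\,dr=0\qquad(R\ge\tau+6).\tag{C.11}
$$

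Here $J_0$ is the Bessel function, and $|J_0|\le1$ on the real line.

**Step 4: The sequence.** The Laguerre polynomials $\mathsf L_j$ have $\mathsf L_0=1$. For $t,\lambda\ge0$ they satisfy [14]

$$
|\mathsf L_j(t)|\le e^{t/2},\qquad\sum_{j\ge0}\mathsf L_j(t)\frac{e^{-\lambda}\lambda^j}{j!}=J_0(2\sqrt{t\lambda}).
$$

Define

$$
b_j=\frac1W\int_0^1\phi(r)\,\mathsf L_j(2Dr^2)\,r\,dr .
$$

Then $b_0=1$, and (C.9) gives $|b_j|\le\tau^Ce^D/W$. For $\lambda\ge\lambda_0$, (C.1) and (C.11) give

$$
g(\lambda)=\frac1W\int_0^1\phi(r)J_0(r\sqrt{8D\lambda})\,r\,dr=-\frac1W\int_1^\infty\phi(r)J_0(r\sqrt{8D\lambda})\,r\,dr .
$$

Thus $|g(\lambda)|\le\tau^C/W$. The lemma follows from (C.10) and $\tau\le2\Lambda$. ∎

## Appendix D: Proof of Theorem 2

For weights $a$, put $c=1-a$, so that $c_0=1$, and define

$$
P_c(U)=\sum_{j=0}^\ell c_j\binom\ell jU^j(1-U)^{\ell-j}.
$$

Directly from (1), every $c$ with $c_0=1$ satisfies

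$$
\rho\le\max_{[u,1]}|P_c|+\delta\,(1+2\|c\|_\infty).\tag{D.1}
$$

**Upper bound.** Take $b$ and $g$ from Lemma 2 with $\lambda_0=\lambda_-$. Let $X_1,X_2,\dots$ be independent Bernoulli$(U)$ variables, with $S=X_1+\dots+X_\ell$. Let $N$ be an independent Poisson variable of mean $\ell'=(\ell-\sqrt{2\ell D})_+$.

If $\ell'>0$, the Chernoff bound gives $\mathbb P(N>\ell)\le e^{-(\ell-\ell')^2/(2\ell)}=\delta$. If $\ell'=0$, this probability is zero. Define

$$
c_j=\mathbb E\big[b_{X_1+\dots+X_{\min(N,\ell)}}\,\big|\,S=j\big].
$$

Given $S$, the success pattern is uniform, so $c_j$ does not depend on $U$. Also $c_0=1$ and $\|c\|_\infty\le\|b\|_\infty$.

The sum $X_1+\dots+X_N$ is Poisson with mean $\ell'U$. Hence $|P_c(U)-g(\ell'U)|\le2\delta\|b\|_\infty$. Now (D.1) and Lemma 2 give the upper bound in (2).

**Lower bounds.** Let $a$ solve (1). Each $\mathrm{Bin}(\ell,U)$ with $U\ge u$ belongs to $\mathcal N$, so $|P_c|\le\rho$ on $[u,1]$. Taking $\nu'$ to be the point mass at $j$ then gives

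$$
\epsilon|c_j|\le2\rho .\tag{D.2}
$$

The case $j=0$, together with $\rho\ge n^{-1/2}$, proves $\rho\ge\delta/2$. This also proves (4) when $\lambda_+\ge2D/\pi^2$.

Now assume $\lambda_+<2D/\pi^2$, and define

$$
g(\lambda)=P_c(1-e^{-\lambda/\ell})=e^{-\lambda}\sum_jc_j\binom\ell j(e^{\lambda/\ell}-1)^j .
$$

This function is entire of exponential type. It has $g(0)=1$ and $|g|\le\rho$ on $[\lambda_+,\infty)$. Since $|e^z-1|\le e^{|z|}-1$,

$$
|g(\lambda)|\le e^{|\lambda|-\operatorname{Re}\lambda}\,P_{|c|}(1-e^{-|\lambda|/\ell}).
$$

We bound the last factor in two cases.

- If $\delta=\epsilon$, then (D.2) bounds it by $2\rho e^D$ for every $\lambda$.
- Otherwise $\delta=n^{-1/2}$. For $|\lambda|\ge\lambda_+$, the factor is at most $1+\sqrt{v(a)}\le2\rho e^D$. Condition (3) gives $\lambda_+\le2D/(\pi^2+4)$, which is equivalent to $D/2-\pi^2\lambda_+/4\ge\lambda_+$.

In both cases Lemma 1 applies to $g/(2\rho)$ with $\lambda_0=\lambda_+$ and $p=0$. This proves (4).

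**Asymptotics.** By concavity of $\Psi$, we have $\Lambda(\lambda)\le\Lambda(r\lambda)\le\sqrt r\,\Lambda(\lambda)$ for $r\ge1$. If $\ell/D\to\infty$, then $\lambda_-\sim\ell u$. When $\ell u\ge D$, we have $\Lambda(\lambda_+)=\Lambda(\ell u)=D$. When $\ell u<D$, we have $u\to0$ and $\lambda_+\sim\ell u$. Thus $\Lambda(\lambda_\pm)\sim\Lambda(\ell u)$, and (5) follows. ∎

## Appendix E: Proofs of Theorem 3 and Corollary 1

**Theorem 3.** The polynomials $P_c$ are exactly those of degree at most $\ell$ with value $1$ at $0$. By Chebyshev's extremal theorem, the least possible value of $\max_{[u,1]}|P_c|$ is $1/T_\ell(\frac{1+u}{1-u})=\chi$. Hence $\rho\ge\chi$. The extremal polynomial is

$$
P_c(z)=\chi\,T_\ell\Big(\frac{1+u-2z}{1-u}\Big)=\prod_{i=1}^\ell(1-z/z_i),\qquad z_i\in[u,1].
$$

Its coefficients are $c_j=\mathbb E[\prod_i(1-X_i/z_i)\mid S=j]$. Therefore

$$
1\le\|c\|_\infty\le\prod_iz_i^{-1}=\frac\chi2\Big(\frac4{1-u}\Big)^\ell .
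$$

Part 1 follows from (D.1).

For part 2, let $z\in\mathbb C$ and $R=|z|+|1-z|\ge1$. Since $|z-u|+|z-1|\le R+u$, the bound for $T_\ell$ on ellipses with foci $\pm1$ gives

$$
|P_c(z)|\le\chi\exp\Big(\ell\operatorname{arccosh}\frac{R+u}{1-u}\Big).
$$

The derivative of the arccosh term in $R$ is $[(R+1)(R+2u-1)]^{-1/2}$. For $u\ge1/4$, this is at most $1/R$. Hence $|P_c(z)|\le2R^\ell$.

Substituting $z=\xi/(1+\xi)$ gives $|\sum_j\binom\ell jc_j\xi^j|\le2(1+|\xi|)^\ell$. Cauchy's estimate then yields $|c_j|\binom\ell jU^j(1-U)^{\ell-j}\le2$ for all $U\in[0,1]$. At $U=j/\ell$, the binomial probability is at least $1/(\ell+1)$. So $\|c\|_\infty\le2(\ell+1)$, and (D.1) proves part 2. ∎

**Corollary 1.** Suppose $\rho\le e^{-s}$. Then $\rho\ge\chi$ gives $\ell\ge s/(C\sqrt u)$.

If $\lambda_+\le2D/(\pi^2+4)$, then (4) gives $s-\log2\le\Lambda(\lambda_+)\le\sqrt{8D\lambda_+}$. Otherwise $\lambda_+\ge s^2/(CD)$, because $s\le D/2$. Since $\lambda_+\le2\ell u$, both cases give $\ell\ge s^2/(CuD)$.

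For sufficiency, first try $\ell=\lceil s/\sqrt u\rceil$. If $\ell\log8\le D$, Theorem 3 gives $\rho\le6e^{-2s}\le e^{-s}$.

Otherwise $s^2/(uD)\ge D/25$. Take $\ell=\lceil200s^2/(uD)\rceil\ge8D$. Then $\lambda_-\ge\ell u/2$, so

$$
\Lambda(\lambda_-)\ge\min\{D,\pi\sqrt{D\lambda_-/2}\}\ge2s .
$$

For $s\ge s_0$, (2) gives $\rho\le e^{-s}$. ∎

## Appendix F: Proof of Theorem 4

Put $D=\frac12\log k$ and $s=\log(1/\zeta)$, and define $\lambda_*$ by $\Lambda(\lambda_*)=s$. The claim is that $m^*\sim k\lambda_*$. Note that $k\lambda_*\ge ks^2/(8D)\to\infty$.

Since $s/D\le0.92<\Psi(\pi/\sqrt{\pi^2+4})=0.927\ldots$, we have $\lambda_*<2D/(\pi^2+4)$. Fix a small $\kappa>0$. The derivative $\Psi'$ is bounded below on $[0,0.9]$, so

$$
\Lambda((1+\kappa)\lambda_*)\ge(1+\kappa/C)s,\qquad\Lambda((1-\kappa)\lambda_*)\le(1-\kappa/C)s.\tag{F.1}
$$

**Upper bound.** Apply Lemma 2 with $\lambda_0=(1+\kappa)\lambda_*$. Draw a Poisson number of samples with mean $k\lambda_0$. With probability tending to one, this uses at most $(1+2\kappa)k\lambda_*$ samples.

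The counts $N_i$ of the symbols in the support are independent Poisson variables with means at least $\lambda_0$. The estimator $\sum_i(1-b_{N_i})$ involves only observed symbols. Its bias is at most $k\sup_{\lambda\ge\lambda_0}|g(\lambda)|$, and its standard deviation is at most $ke^{-D}\|b\|_\infty$. By (F.1), both are $o(\zeta k)$.

**Lower bound.** Let $\lambda_0=(1-\kappa)\lambda_*$. Let $\mathcal M$ be the set of nonnegative measures $q$ on $[\lambda_0,\infty)$ with $\int\lambda\,dq\le\lambda_0$. This set is convex and weakly compact, and its elements have mass at most one. Write $\nu_q=\int\mathrm{Poi}(\lambda)\,dq$, and define

$$
\rho'=\inf_{a\text{ bounded},\ a_0=0}\Big\{\max_{q\in\mathcal M}|\nu_q(1-a)|+\max_{q\in\mathcal M}\sqrt{\nu_q(a^2)/k}\Big\}.
$$

Suppose $a$ attains the value $r$, and let $g$ be the Poisson transform of $1-a$. As in Appendix A, $r\ge k^{-1/2}$. Placing mass $\lambda_0/\lambda$ at a point $\lambda\ge\lambda_0$ gives

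$$
|g(\lambda)|\le r\lambda/\lambda_0,\qquad\mathbb E_{\mathrm{Poi}(\lambda)}|1-a|\le2re^D\lambda/\lambda_0 .
$$

For complex $\lambda$, we have $|g(\lambda)|\le e^{|\lambda|-\operatorname{Re}\lambda}\,\mathbb E_{\mathrm{Poi}(|\lambda|)}|1-a|$. Since $\lambda_1\ge\lambda_0$, Lemma 1 applies to $g/(2r)$ with $p=1$. It gives $\rho'\ge e^{-\Lambda(\lambda_0)}/8$. By (F.1), $\rho'/\zeta\to\infty$.

Repeat the minimax argument for (A.2), using finitely supported $a$ in its last step. It gives $q,q^+,q^-\in\mathcal M$ such that, with $\nu=\nu_q$ and $\Delta=\nu_{q^+}-\nu_{q^-}$,

$$
\Delta(1)\ge\rho',\qquad\sum_{j\ge1}\Delta_j^2/\nu_j\le1/k .
$$

Under hypothesis $\pm$, give $k$ symbols independent intensities with law $\kappa^2(q+q^\pm)$, placing the remaining probability at zero. Observe a Poisson count for each symbol. A zero count has probability at least $1/2$, so the $\chi^2$-divergence of one count is at most

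$$
\kappa^2\sum_{j\ge1}\frac{\Delta_j^2}{\nu_j}+2\kappa^4\Big(\sum_{j\ge1}\Delta_j\Big)^2\le\frac{2\kappa^2}k .
$$

By Pinsker's inequality, the two laws of all the counts are within $\kappa$ in total variation.

Add one symbol of intensity $(1-\kappa)k\lambda_0$ under both hypotheses. By Markov's inequality, the total intensity is at most $k\lambda_0$ with probability at least $1-2\kappa$. On this event, the normalized intensities form a distribution whose nonzero masses are at least $1/k$. With probability $1-o(1)$, the observations, put in random order, supply at least $(1-2\kappa)k\lambda_0$ independent samples from it.

The mean support sizes under the two hypotheses differ by at least $\kappa^2k\rho'$. This is much larger than $\zeta k$ and than their standard deviations, which are at most $\sqrt k$. A valid estimator using at most $(1-2\kappa)k\lambda_0$ samples would therefore give a test whose two error probabilities sum to at most $0.2+4\kappa+o(1)$.

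The total variation bound forces this sum to be at least $1-\kappa$, a contradiction for small $\kappa$. Letting $\kappa\downarrow0$ completes the proof. ∎
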